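# Sharp Error Bounds for Spectral Physics Informed Neural Networks Trained Without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral physics informed networks of Zelig and Dekel are trained on a loss with no boundary term. On a domain with boundary this loss vanishes on infinitely many solutions of the heat equation. We determine when the architecture alone singles out the intended one. Consider bounded models with $K$ learned spatial features whose loss is at most $\epsilon^2$ on initial conditions spanned by $N$ eigenfunctions. If $K=N$, the worst squared error is of order $\epsilon^2$. If $K>N$, it is of order
$$\Big(\max\Big\{1,\ \frac1K\log\frac1{K!\,\epsilon}\Big\}\Big)^{-3/2}.$$
The upper and lower bounds match uniformly in $K$ and $\epsilon$, on every smooth domain with boundary in a closed Riemannian manifold of any dimension. Away from the boundary and the final time we prove Hölder stability and identify the critical exponent.

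## 1 Introduction

A Physics Informed Neural Network (PINN) is usually trained on three losses: one for the equation, one for the initial condition and one for the boundary condition [1]. Zelig and Dekel [2] proposed PINNs that imitate a spectral method. A transformation block encodes the initial condition in $\mathbb R^K$, a time stepping block evolves this vector, and a reconstruction block evaluates the result at a point. Their general formulation contains no boundary condition, and their models for the heat equation on $[0,1]$ are trained on the first two losses only.

A reconstruction block made of fixed sines has the boundary condition built in. On other domains the spatial features have to be learned, and it is then unclear why a small loss should imply anything. We ask whether *the width $K$ of the reconstruction block can take the place of the boundary condition*.

Existing estimates use other information. Error bounds for parabolic PINNs include a boundary residual [3, 4]. Dong and Zhang [5] dispense with boundary training for elliptic Dirichlet problems by changing the loss. Burman and Oksanen treat the heat equation with unknown boundary data using interior measurements [6]. Closest in spirit is their proof that elliptic unique continuation is Lipschitz stable if the trace lies in a *known* finite dimensional space [7]. In our problem there are no measurements after time zero and only the *dimension* of the space is known. We know of no earlier stability estimate under this assumption. Our contributions are as follows.

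(i) We find the worst case error, up to constants, for every width and every small loss. The choice made in [2] on the interval and the sphere, where $K$ equals the dimension of the space of initial conditions, is Lipschitz stable. One spare feature makes the stability logarithmic. Convergence is lost altogether at width $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$.

(ii) We show that below this width the error concentrates near the boundary and the final time $T$. In the interior and up to time $t<T$, it obeys a Hölder estimate with any exponent below $1-t/T$, and with no exponent above it.

Section 2 fixes the setting and lists the results that we quote. Section 3 describes the models and states the main theorem. Section 4 illustrates it on the interval, and Section 5 gives the estimates on general domains from which it follows. Section 6 concludes. The proofs are in the appendix.

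## 2 Preliminaries

### 2.1 The physics informed loss without a boundary term

Let $\mathcal M$ be a smooth closed connected Riemannian manifold of dimension $\nu$, embedded in a Euclidean space. Let $\Omega\subset\mathcal M$ be a smooth domain with nonempty boundary, lying on one side of that boundary. Put
$$Q=\Omega\times(0,T),\qquad \Omega_d=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>d\}.$$
Fix real eigenfunctions $\phi_1,\dots,\phi_N$ of $\mathcal L=-\Delta$ on $\mathcal M$, linearly independent on $\Omega$, with eigenvalues $\lambda_k$. As in [2], the initial conditions and the intended solutions are
$$W=\Big\{f=\sum_{k=1}^Nc_k\phi_k:\ \sum_{k=1}^N c_k^2=1\Big\},\qquad u_f(x,t)=\sum_{k=1}^Ne^{-\lambda_kt}c_k\phi_k(x).$$
We use the loss $L_0+L_D$ of [2], with integrals in place of sample averages:
$$L(w;f)=\|w(\cdot,0)-f\|_{L_2(\Omega)}^2+\|w_t-\Delta w\|_{L_2(Q)}^2 .$$

This loss does not determine $u_f$. If $h_0\ge0$ is smooth, nonzero and supported outside $\overline\Omega$, then $u_f+e^{t\Delta}h_0$ also has loss zero. Networks with $\tanh$ activations are dense in $C^2$ on compact sets [8, Theorem 4.1]. Hence an unconstrained network can have arbitrarily small loss and an error of order one.

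### 2.2 Spectral theory over manifolds

We use four standard facts. Here $\|\cdot\|$ is the norm of $L_2(\mathcal M)$.

**(F1) Finite propagation speed** [9]. If $F$ is even and integrable and its Fourier transform is supported in $[-d,d]$, then $F(\sqrt{\mathcal L})$ enlarges supports by a distance of at most $d$.

**(F2) Heat kernel bounds** [10, 11]. If $\eta$ is supported at distance at least $d$ from a set $E$, then $\|e^{t\Delta}\eta\|_{L_2(E)}\le e^{-d^2/(4t)}\|\eta\|$. For $0<t\le1$ the heat kernel is at least $ct^{-\nu/2}e^{-C\operatorname{dist}(x,y)^2/t}$.

**(F3) The spectral inequality** [12, 13]. Let $E_\mu$ be the span of the eigenfunctions with eigenvalue at most $\mu^2$. For every nonempty open $\omega\subset\mathcal M$ there is $C$ such that $\|y\|\le e^{C\mu}\|y\|_{L_2(\omega)}$ for all $\mu\ge1$ and $y\in E_\mu$.

**(F4) Cutoff functions** [14, Theorem 1.3.5, integrated once]. Let $a_1\ge a_2\ge\dots>0$ have sum at most $a$, and let $s_0\in\mathbb R$. There is a smooth $G:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,s_0]$ and to $0$ on $[s_0+a,\infty)$, with $|G^{(j)}|\le2^j/(a_1\cdots a_j)$ for all $j\geq1$.

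## 3 The architecture and its worst case error

The reconstruction block designed for the sphere in [2, Section 5] is an inner product $\langle\mathcal R_d,\mathcal R_{loc}\rangle$ in $\mathbb R^K$. Its first factor depends on the initial condition and the time. Its second factor is a learned function of the point. We study this block over $\Omega$, with no restriction on the subnetworks.

**Definition 1.** A function $w$ on $Q$ has *rank at most $K$* if $w=\sum_{k=1}^Ka_k(t)b_k(x)$ with real $a_k\in C^1[0,T]$ and $b_k\in H^2(\Omega)\cap C(\overline\Omega)$. A *spectral model of width $K$* is a family of such functions with common spatial features,
$$\tilde u_f(x,t)=\sum_{k=1}^Ka_k(f,t)\,b_k(x),\qquad f\in W.$$
Fix $B\ge1+\max_{f\in W}\|u_f\|_\infty$. The model is *$\epsilon$-admissible* if $|\tilde u_f|\le B$ and $L(\tilde u_f;f)\le\epsilon^2$ for all $f\in W$. We write $\mathrm{Err}(K,\epsilon)$ for the supremum of $\|\tilde u_f-u_f\|^2_{L_2(Q)}$ over these models and over $f\in W$.

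Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal M,\Omega,T,W$ and $B$. The notation $\asymp$ means equality up to such constants.

**Theorem 2.** There is $\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$.

(a) If $K<N$, no model of width $K$ is $\epsilon$-admissible.

(b) If $K=N$, then $\mathrm{Err}(K,\epsilon)\asymp\epsilon^2$.

(c) If $K>N$, then
$$\mathrm{Err}(K,\epsilon)\asymp A^{-3/2},\qquad A=\max\Big\{1,\ \frac1K\log\frac1{K!\,\epsilon}\Big\}.$$

The lower bounds hold already for models whose transformation block is linear and whose time stepping block and spatial features are $\tanh$ networks.

Since $(K!)^{1/K}\asymp K$, part (c) gives an exact criterion. Along any sequence with $K>N$,
$$\mathrm{Err}(K,\epsilon)\to0\quad\Longleftrightarrow\quad K\epsilon^{1/K}\to0 .$$
In particular, put $K_*=\log(1/\epsilon)/\log\log(1/\epsilon)$ and let $\epsilon\to0$. The worst case error tends to zero if $N\le K\le K_*$. It stays bounded away from zero if $K\ge(1+\delta)K_*$ for a fixed $\delta>0$.

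## 4 The heat equation over $\Omega=[0,1]$

Regard the interval as an arc of a circle of length 2, with $\phi_k=\sin(2\pi kx)$. Two examples explain the form of Theorem 2(c).

**The exponent $3/2$.** One spare feature allows a model to add to $u_f$ the exact solution
$$w=e^{\lambda(t-T)-\sqrt\lambda\,x}.$$
It is bounded by $1$, its loss is at most $e^{-2\lambda T}$, and $\|w\|_{L_2(Q)}^2\sim\frac14\lambda^{-3/2}$ as $\lambda\to\infty$. The choice $\lambda=T^{-1}\log(1/\epsilon)$ gives an error of order $(\log(1/\epsilon))^{-3/2}$.

The effect is visible at the parameters of [2], where $u_t=0.01u_{xx}$, $T=0.5$ and $N=20$. Adding $e^{25(t-0.5)-50x}$ gives a model of width 21 with loss about $1.4\cdot10^{-13}$ and mean squared error about $4\cdot10^{-4}$. This exceeds every test error in [2, Table 1].

**The factorial.** Truncate the series of Tychonoff [15]:
$$w=\sum_{j<K}g^{(j)}(t)\frac{x^{2j}}{(2j)!},\qquad w_t-w_{xx}=g^{(K)}(t)\frac{x^{2K-2}}{(2K-2)!}.$$
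By (F4) we can take $g=0$ near $t=0$ and $g=1$ for $t\ge T/2$, with $|g^{(K)}|\le(CK)^K$. Then $w$ has rank at most $K$ and moves from $0$ to $1$ with a residual of at most $C^K/K!$.

Theorem 2 says that these two effects determine the worst case.

## 5 Domains in a general manifold

The error $\tilde u_f-u_f$ has rank at most $K+N$ and small loss with respect to the initial condition $0$. Theorem 2(c) therefore reduces to two statements about single functions.

**Theorem 3.** Let $K\ge1$, $A\ge1$ and $\epsilon=e^{-AK}/K!$. If $w$ has rank at most $K$, $|w|\le1$ and $L(w;0)\le\epsilon^2$, then $\|w\|_{L_2(Q)}^2\le CA^{-3/2}$.

The rank bound forces each smooth local average of $w$ to nearly satisfy an ordinary differential equation in time. Its coefficients are constant but unknown, so the main task is an estimate that is uniform in them.

**Theorem 4.** Let $K\ge1$, $A\ge1$ and $\epsilon=e^{-AK}/K!$. There is $w$ of rank at most $K$ with $|w|\le1$, $L(w;0)\le\epsilon^2$ and $\|w\|^2_{L_2(Q)}\ge cA^{-3/2}$.

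Series of Tychonoff type are a standard tool of control theory on intervals and cylinders [16]. A general manifold has no explicit counterpart of the functions $x^{2j}/(2j)!$. We construct one in Lemma 8 by adapting the dyadic scheme of Lebeau and Robbiano [12]. The time factors use the operators of Szász [17].

The logarithmic rate can be avoided by training on a larger cylinder than the one on which the model is used.

**Theorem 5.** Let $d>0$, $0<t<T$ and $0<\theta<1-t/T$. There is $C$, depending also on $d,t,\theta$, such that every $\epsilon$-admissible model of any width $K$ satisfies
$$\|\tilde u_f-u_f\|_{L_2(\Omega_d\times(0,t))}\le(C^KK!\,\epsilon)^\theta,\qquad f\in W.$$
If $\Omega_d\neq\emptyset$, no such estimate holds with $\theta>1-t/T$, even for $K=N+1$.

## 6 Conclusions and future work

A narrow inner product reconstruction block does replace the boundary condition. With no spare features the error is of the order of the loss. With spare features it is governed by $(K!\,\epsilon)^{1/K}$, and the geometry and dimension of the domain affect only the constants.

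These are worst case results for the integrated loss and a fixed family $W$. They do not describe which model an optimizer finds, or the effect of finitely many collocation points. The proof of Theorem 3 uses that the equation is linear and autonomous. We leave the corresponding question for the Allen–Cahn equation open.

## A Appendix

We write $r=w_t-\Delta w$. Functions given only on $\Omega$ are extended by zero to $\mathcal M$.

### A.1 Upper bounds

The first lemma combines an averaging argument of Cartan type with an inequality of Turán type for exponential polynomials. Both are proved here.

**Lemma 6.** Let $w$ have rank at most $K$ and $L(w;0)\le\epsilon^2$. Let $\psi\in H^{4K}(\mathcal M)$ have compact support in $\Omega$ and satisfy $\|\Delta^j\psi\|\le\Lambda^j$ for $0\le j\le2K$, where $\Lambda\ge K$. Put $\gamma(t)=\langle w(t),\psi\rangle$. Then for $0<\beta<S$ and $0<t\le T$,
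$$\|\gamma\|_{L_2(0,t)}\le\Big(\frac{S+\beta}{S-\beta}\Big)^Ke^{-\beta(T-t)}\Big(\|\gamma\|_{L_2(0,T)}+(C\Lambda/K)^Ke^{ST}\epsilon\Big).$$

*Proof.* **Step 1: a differential equation.** Let
$$y(t)=e^{t\Delta}w(0)+\int_0^te^{(t-s)\Delta}r(s)\,ds,$$
so that $\|y(t)\|\le C\epsilon$. Put $g=\langle w-y,\psi\rangle$. Integration by parts gives $g^{(j)}=\langle w-y,\Delta^j\psi\rangle$ for $j\le2K$. These derivatives vanish at $t=0$, so extending $g$ by zero gives a $C^{2K}$ function on $(-\infty,T]$.

The $K+1$ functions $\langle w,\Delta^j(1+\Delta/\Lambda)^K\psi\rangle$, $0\le j\le K$, lie in the span of $a_1,\dots,a_K$ and are therefore linearly dependent. Hence there is a polynomial
$$P(z)=(1+z/\Lambda)^K\prod_{i=1}^n(z-z_i),\qquad 0\le n\le K,$$
with $\langle w,P(\Delta)\psi\rangle\equiv0$. On $[0,T]$ this gives
$$|P(\partial_t)g|=|\langle y,P(\Delta)\psi\rangle|\le C\epsilon\,2^K\prod_i(|z_i|+\Lambda).\tag{1}$$

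**Step 2: inverting $P$.** For $\operatorname{Re}z=\sigma>0$ we have $|\Lambda+z|\ge\max(\Lambda,|z|)$, and thus
$$\frac{|z_i|+\Lambda}{|z-z_i|\,|1+z/\Lambda|}\le1+\frac{2\Lambda}{|\sigma-\operatorname{Re}z_i|}.$$
The mean over $\sigma\in[S,S+K]$ of the logarithm of the right side is at most
$$\frac2K\int_0^{K/2}\log(1+2\Lambda/s)\,ds\le1+\log(1+4\Lambda/K).$$
We can therefore fix $\sigma\in[S,S+K]$ such that
$$\prod_i(|z_i|+\Lambda)\le(5e\Lambda/K)^K|P(z)|\qquad\text{whenever }\operatorname{Re}z=\sigma .$$
Divide the Fourier transform of $e^{-\sigma t}1_{(0,T)}P(\partial_t)g$ by $P(\sigma+i\xi)$. By (1) and Plancherel's theorem, this produces $g_1$ on $\mathbb R$ with $P(\partial_t)g_1=P(\partial_t)g$ on $(-\infty,T)$ and
$$\|e^{-\sigma t}g_1\|_{L_2(\mathbb R)}\le\delta:=(C\Lambda/K)^K\epsilon .$$

**Step 3: the homogeneous part.** On $(-\infty,T)$ the function $g-g_1$ is an exponential polynomial annihilated by $P(\partial_t)$. Since $e^{-\sigma t}(g-g_1)$ is square integrable there, only roots with $\operatorname{Re}z_i>\sigma$ occur. Let $\prod'$ denote a product over these roots, and put $Y(s)=(g-g_1)(T-s)$ for $s>0$.

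The Laplace transform of $Y$ is a strictly proper rational function $q(z)/\prod'(z+z_i)$. Compare it with $q(z)/\prod'(z-\bar z_i)$. The two have the same modulus on the imaginary axis. The second belongs to the Hardy space of the left half plane, so its $L_2$ norm on $\operatorname{Re}z=-\beta$ is at most its norm on the imaginary axis. On the line $\operatorname{Re}z=-\beta$ we also have
$$\frac{|z-\bar z_i|}{|z+z_i|}\le\frac{\operatorname{Re}z_i+\beta}{\operatorname{Re}z_i-\beta}\le\kappa:=\frac{S+\beta}{S-\beta}.$$
Plancherel's theorem now gives
$$\|e^{\beta s}Y\|_{L_2(0,\infty)}\le\kappa^K\|Y\|_{L_2(0,\infty)}\le\kappa^K\big(\|g\|_{L_2(0,T)}+e^{\sigma T}\delta\big).$$
Consequently
$$\|g\|_{L_2(0,t)}\le e^{\sigma t}\delta+\kappa^Ke^{-\beta(T-t)}\big(\|g\|_{L_2(0,T)}+e^{\sigma T}\delta\big).$$
The lemma follows because $|\gamma-g|\le C\epsilon$, $\ 1\le e^{\sigma t}\le e^{\sigma T-\beta(T-t)}$ and $e^{\sigma T}\le C^Ke^{ST}$. ∎

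We next record two energy estimates for $w$ as in Theorem 3. For small $\delta$ choose $\zeta_\delta\in C_c^\infty(\Omega_{\delta/2})$ with values in $[0,1]$, equal to $1$ on $\Omega_\delta$, and with $|\nabla\zeta_\delta|\le C/\delta$ and $|\Delta\zeta_\delta|\le C/\delta^2$. Since $|w|\le1$ and $|\Omega\setminus\Omega_\delta|\le C\delta$,
$$\frac d{dt}\int\zeta_\delta^2w^2+\int\zeta_\delta^2|\nabla w|^2\le4\int|\nabla\zeta_\delta|^2w^2+2\int\zeta_\delta^2wr\le\frac C\delta+C\|r(t)\| .$$
Integrate over $(0,T)$, and separately over $(t,t+\tau)$ with $\delta=\sqrt\tau$ for small $\tau$. This gives
$$\|\nabla w\|^2_{L_2(\Omega_\delta\times(0,T))}\le C/\delta,\qquad\|w(t+\tau)\|^2\le\|w(t)\|^2+C(\sqrt\tau+\epsilon).\tag{2}$$

**Lemma 7.** Let $w$ be as in Theorem 3. For all $d>0$ below a constant, all $0<\beta<S$ and all $0<t\le T$,
$$\|w\|_{L_2(\Omega_d\times(0,t))}\le\Big(\frac{S+\beta}{S-\beta}\Big)^Ke^{-\beta(T-t)}\Big(\|w\|_{L_2(Q)}+(CA/d)^{2K}e^{ST-AK}\Big).$$

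*Proof.* **Step 1: a smoothing operator.** Let $n=\lceil64AK\rceil$, and let $k$ be the probability density proportional to $(\sin\xi/\xi)^{2n}$. Its normalizing factor is at most $C\sqrt n$, so $\int_{|\xi|\ge s}k\le Cs^{1-2n}$. Put $F=1_{[-6,6]}*k$. Then $0\le F\le1$, the Fourier transform of $F$ is supported in $[-2n,2n]$, and
$$1-F(\xi)\le C9^{-n}\quad(|\xi|\le3),\qquad F(\xi)\le C|\xi/2|^{1-2n}\quad(|\xi|\ge12).$$
The self-adjoint contraction $J=F(d\sqrt{\mathcal L}/(4n))$ therefore satisfies $\|\Delta^jJ\|\le\Lambda^j$ for $j\le2K$, with $\Lambda=C(AK/d)^2$. By (F1) it enlarges supports by at most $d/2$.

**Step 2: $Jw$ is close to $w$.** Let $\eta\in L_2(\Omega_d)$ have norm one, and put $\zeta=\zeta_{d/4}$. Then
$$(\partial_t-\Delta)(\zeta w)=\zeta r+r_1,\qquad r_1=-2\nabla\zeta\cdot\nabla w-w\Delta\zeta .$$
The function $r_1$ vanishes on $\Omega_{d/4}$, and $\|r_1\|_{L_2(Q)}\le Cd^{-2}$ by (2). Since $\zeta=1$ on the support of $(1-J)\eta$, Duhamel's formula gives
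$$|\langle w(t),(1-J)\eta\rangle|\le C\epsilon+Cd^{-2}\sup_{\tau>0}\|e^{\tau\Delta}(1-J)\eta\|_{L_2(\mathcal M\setminus\Omega_{d/4})}.$$
For $\tau\le d^2/n$ the last norm is at most $e^{-n/64}$, by (F2) with distance $d/4$. For $\tau\ge d^2/n$ it is at most $\max(C9^{-n},e^{-144n})$, by the spectral theorem. Thus
$$\|w(t)-Jw(t)\|_{L_2(\Omega_d)}\le Cd^{-2}e^{-AK}.\tag{3}$$

**Step 3: summation.** The restrictions of the functions $Jw(t)$ to $\Omega_d$ span a space of dimension at most $K$. Take an orthonormal basis $\{\eta_i\}$ of it. Apply Lemma 6 to each $\psi=J\eta_i$ and take the $\ell_2$ norm over $i$. The left side becomes $\|Jw\|_{L_2(\Omega_d\times(0,t))}$. The two terms in the bracket are at most $\|w\|_{L_2(Q)}$ and
$$\sqrt K\,(CA^2K/d^2)^K\,\frac{e^{ST-AK}}{K!}\le(CA/d)^{2K}e^{ST-AK}.$$
The error (3) is absorbed by the second term, since $e^{ST-\beta(T-t)}\ge1$. ∎

*Proof of Theorem 3.* We may assume that $A$ is large. Use Lemma 7 with
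$$S=\frac{AK}{2T},\qquad\beta=\frac S2,\qquad d=A^{-2},\qquad t=T-\tau,\qquad\tau=\frac{12T}A .$$
The prefactor is $(3e^{-3})^K\le1/4$. The second term in the bracket is $(CA^6e^{-A/2})^K\le1/A$. Adding the strip $\Omega\setminus\Omega_d$, whose volume is at most $CA^{-2}$, we obtain
$$I:=\int_0^{T-\tau}\|w(t)\|^2dt\le\tfrac18\|w\|^2_{L_2(Q)}+CA^{-2}.$$
Integrating the second inequality of (2) over $(T-2\tau,T-\tau)$ gives $\int_{T-\tau}^T\|w(t)\|^2dt\le I+CA^{-3/2}$. Hence
$$\|w\|^2_{L_2(Q)}\le2I+CA^{-3/2}\le\tfrac14\|w\|^2_{L_2(Q)}+CA^{-3/2},$$
which proves the theorem. ∎

### A.2 Lower bounds

Put
$$h=1_{\mathcal M\setminus\Omega},\qquad R_\sigma=(1-\Delta/\sigma)^{-1},\qquad\pi_k(s)=e^{-s}s^k/k! .$$
Fix a finite $p>\max(2,\nu)$. The space $W^{2,p}(\mathcal M)$ embeds in $H^2\cap C$, and $R_\sigma$ maps $L_\infty$ boundedly into it. For $j\ge1$,
$$R_\sigma^j=\int_0^\infty\sigma\pi_{j-1}(\sigma t)\,e^{t\Delta}\,dt,\tag{4}$$
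so $R_\sigma$ preserves positivity and is a contraction on $L_\infty$. The part of $\mathcal M\setminus\Omega$ within distance $\sqrt t$ of a boundary point has volume at least $ct^{\nu/2}$. Hence (F2) gives
$$e^{t\Delta}h(x)\ge c\,e^{-C\operatorname{dist}(x,\partial\Omega)^2/t},\qquad x\in\Omega,\ 0<t\le1.\tag{5}$$

**Lemma 8.** There is a constant $C_0$ with the following property. For every integer $m\ge1$ there are functions $U_0=h$ and $U_1,U_2,\ldots\in W^{2,p}(\mathcal M)$ such that $U_n=R_{m^2}^nh$ for $n\le m$ and, for all $n\ge1$,
$$(1-\Delta/m^2)U_n=U_{n-1}\ \text{ on }\Omega,\qquad\|U_n\|_\infty\le\frac{(C_0m^2)^n}{n!^2}.$$
The same bound holds in $W^{2,p}$ with a constant depending on $m$ in place of $C_0$.

*Proof.* Write $R=R_{m^2}$ and $\omega=\mathcal M\setminus\overline\Omega$. For $n\le m$ the bound holds because $\|U_n\|_\infty\le1\le m^n/n!$.

Suppose the sequence is defined up to $n=2^im$, and put $\mu=2n$. Let $\Pi$ be the orthogonal projection onto $E_\mu$. By (F3), the operator $y\mapsto\Pi(1_\omega y)$ on $E_\mu$ has an inverse of norm at most $e^{C\mu}$. Solve $\Pi(1_\omega y)=\Pi U_n$ and set $U=U_n-1_\omega y$. Using the Sobolev inequality $\|y\|_\infty\le C\|(1+\mathcal L)^\nu y\|$, we get
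$$U=U_n\text{ on }\Omega,\qquad U\perp E_\mu,\qquad\|U\|_\infty\le e^{Cn}\|U_n\|_\infty .$$
Define $U_{n+j}=R^jU$ for $1\le j\le n$. This preserves the recurrence on $\Omega$. For $j\ge\nu$, the Sobolev inequality and $U\perp E_\mu$ give
$$\|R^jU\|_\infty\le Cm^{2\nu}\|R^{j-\nu}U\|\le C\mu^{2\nu}(m/\mu)^{2j}\|U\|_\infty .$$
For $j<\nu$ the final bound holds because $R$ is a contraction on $L_\infty$. Therefore
$$\|U_{n+j}\|_\infty\le e^{Cn}\|U_n\|_\infty\prod_{k=n+1}^{n+j}(m/k)^2 .$$
The numbers $2^im$ below a given index $l>m$ have sum less than $2l$. Iteration gives
$$\|U_l\|_\infty\le e^{2Cl}\prod_{k=m+1}^l(m/k)^2\le e^{2Cl}(m^l/l!)^2 .$$
Finally, $U_{l+1}$ is the image under $R$ of a function bounded by $e^{Cl}\|U_l\|_\infty$. This gives the estimate in $W^{2,p}$. ∎

*Proof of Theorem 4.* We use the reversed time $s=T-t$. It suffices to construct, for every $K$ and every integer $m$ above a constant, a function $w$ of rank at most $K$ with
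$$|w|\le2,\qquad\|w\|^2_{L_2(Q)}\ge cm^{-3/2},\qquad L(w;0)^{1/2}\le\frac{(Cme^{-cm})^K}{K!}.\tag{6}$$
We then take $m$ to be a sufficiently large constant multiple of $A$, rounded up, and divide $w$ by 2. No constant below depends on $m$ or $K$.

**Step 1: a solution that fills a boundary layer.** For $n\ge1$ put $\sigma=mn$ and
$$Z_n(x,s)=\sum_{k=0}^{n-1}\pi_k(\sigma s)\,R_\sigma^{n-k}h(x).$$
Then $0\le Z_n\le1$. We have $\pi_k'=\pi_{k-1}-\pi_k$, with $\pi_{-1}=0$, and $\Delta R_\sigma^jh=\sigma(R_\sigma^jh-R_\sigma^{j-1}h)$. Since $h=0$ on $\Omega$, it follows that $-\partial_sZ_n=\Delta Z_n$ there. We claim that, uniformly in $n$,
$$Z_n\ge c\quad\text{on }\Sigma=\{(x,s):\ x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)\le m^{-1/2},\ 0\le s\le1/(4m)\}.\tag{7}$$

On $\Sigma$ the Poisson weights $\pi_k(\sigma s)$ have mean at most $n/4$. Hence the indices $k<n/2$ carry at least half of the mass. For these, $j=n-k$ lies in $(n/2,n]$. The density in (4) gives mass at least $c$ to the interval $[j/(2\sigma),2j/\sigma]$, because this mass depends only on $j$, is positive, and tends to 1. The interval is contained in $[1/(4m),2/m]$, so (5) proves (7). Note that $|\Sigma|\ge cm^{-3/2}$.

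**Step 2: small rank.** Let $H\ge1$ be the constant fixed in Step 3. If $K\le2(H+1)m$, take $w=Z_K$. Its residual is zero, and its initial value is at most
$$\sum_{k<K}\pi_k(mKT)\le2^K\sum_{k\ge0}2^{-k}\pi_k(mKT)=2^Ke^{-mKT/2}.$$
Since $K!\le(Cm)^K$, this proves (6). From now on assume $K>2(H+1)m$.

**Step 3: a modification of $Z_m$.** Let $P(s)=(m^2s)^{m-1}/(m-1)!$. In terms of Lemma 8,
$$Z_m=e^{-m^2s}\sum_{j\ge0}m^{-2j}U_{j+1}P^{(j)}(s).$$
Fix an integer $D\ge48C_0$ and put $\vartheta=8/D$. Apply (F4) with $a_i=D/(Dm+i)^2$, whose sum is at most $1/m$. We obtain $G$ equal to $1$ up to $H/m$ and to $0$ from $(H+1)/m$ on. Since $(Dm+j)!/(Dm)!\le2^{Dm+j}j!$, it satisfies
$$|(G-1)^{(j)}|\le4^{Dm}\vartheta^jj!^2,\qquad j\ge0.$$
Put $\rho=Km/(2(H+1))$, so that $\rho\ge m^2$, and define
$$\chi(s)=\sum_{k\ge0}G(k/\rho)\,\pi_k(\rho s),\qquad V=e^{-m^2s}\sum_{j\ge0}m^{-2j}U_{j+1}\,(P\chi)^{(j)}(s).$$

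We show that $V$ is close to $Z_m$ for $s\ge0$. The derivative $(\chi-1)^{(j)}$ is the average, with weights $\pi_k(\rho s)$, of $\rho^j$ times the $j$-th forward difference of the sequence $G(k/\rho)-1$. This quantity is bounded by $\|(G-1)^{(j)}\|_\infty$ and vanishes unless $k+j>\rho H/m$. Put $\gamma=m^2/(4\rho)\le1/4$. The indicator of the last condition is at most $e^{\gamma(k+j)-Hm/4}$, and
$$\sum_ke^{\gamma k}\pi_k(\rho s)=e^{\rho s(e^\gamma-1)}\le e^{m^2s/2}.$$
Therefore
$$e^{-m^2s/2}|(\chi-1)^{(j)}(s)|\le4^{Dm}e^{-Hm/4}(2\vartheta)^jj!^2 .$$
We also have
$$e^{-m^2s/2}|P^{(i)}(s)|\le2^mm^{2i}\le2^me^{2m/\sqrt\vartheta}\,\vartheta^i\,i!^2 .$$
The Leibniz rule gives, with $C_1=2\cdot4^De^{2/\sqrt\vartheta}$,
$$e^{-m^2s}|(P(\chi-1))^{(j)}(s)|\le(C_1e^{-H/4})^m(3\vartheta)^jj!^2 .$$
The constant $C_1$ does not depend on $H$, and we fix $H$ so that $C_1e^{-H/4}\le1/2$. Since $\|m^{-2j}U_{j+1}\|_\infty\le m^2C_0^{j+1}/j!^2$ and $3\vartheta C_0\le1/2$, summation gives
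$$|V-Z_m|\le2C_0m^22^{-m}.\tag{8}$$

**Step 4: $V$ has rank at most $K$.** Since $G(k/\rho)=0$ for $k\ge K/2$, and $m<K/2$, we can write $P\chi=e^{-\rho s}q(s)$. Here $q$ is a polynomial of degree less than $K$ with nonnegative coefficients. From now on put $\sigma=\rho+m^2$. By Lemma 8,
$$\Phi(\lambda)=\sum_{j\ge0}U_{j+1}(1-\lambda/m^2)^j$$
is an entire function with values in $W^{2,p}$, and $\Delta\Phi(\lambda)=\lambda\Phi(\lambda)$ on $\Omega$. Its Taylor coefficients $\Phi_j$ at $\sigma$ thus satisfy $(\Delta-\sigma)\Phi_j=\Phi_{j-1}$ on $\Omega$, with $\Phi_{-1}=0$.

On the circle $|\lambda-\sigma|=K^2$ we have $|\lambda-m^2|\le2K^2$, so
$$\|\Phi(\lambda)\|_\infty\le C_0m^2\sum_j\frac{(2C_0K^2)^j}{j!^2}\le C^K.$$
Cauchy's estimate gives
$$\|\Phi_j\|_\infty\le C^KK^{-2j}.\tag{9}$$
Since $(P\chi)^{(j)}=e^{-\rho s}(\partial_s-\rho)^jq$, we conclude that
$$V=e^{-\sigma s}\,\Phi(\sigma-\partial_s)\,q=e^{-\sigma s}\sum_{j<K}(-1)^j\Phi_j\,q^{(j)}(s).$$

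**Step 5: removing the initial value.** Apply (F4) with $a_i=T/(8K)$ for $i\le K$ and $a_i=2^{K-i}T/(8K)$ afterwards. We obtain $G_1$ equal to $1$ for $s\le T/2$ and to $0$ for $s\ge3T/4$, with $|G_1^{(j)}|\le(CK)^j$ for $j\le K$. Define
$$w=e^{-\sigma s}\sum_{j<K}(-1)^j\Phi_j\,(G_1q)^{(j)}(s).$$
This function has rank at most $K$, vanishes at $t=0$, and equals $V$ for $s\le T/2$. Its residual telescopes to
$$r=(-1)^Ke^{-\sigma s}\,\Phi_{K-1}\,(G_1q)^{(K)}(s),$$
which vanishes for $s\le T/2$.

Since $e^{-\sigma s}q(s)=\pi_{m-1}(m^2s)\chi(s)\le1$, we have $q(1/m)\le e^{\sigma/m}\le e^K$. The coefficients of $q$ are nonnegative, so $|q(z)|\le(Cm)^K$ for complex $|z|\le T+1$. Cauchy's estimate then gives $|q^{(i)}|\le K^i(Cm)^K$ on $[0,T]$ for $i\le K$. As $\sigma\ge cmK$, we obtain
$$e^{-\sigma s}|(G_1q)^{(j)}(s)|\le K^j(Cme^{-cm})^K,\qquad T/2\le s\le T,\quad j\le K.$$
Together with (9), this shows that $|w|\le1$ in this range when $m$ is large, and that
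$$|r|\le K^{2-K}(Cme^{-cm})^K\le\frac{(4Cme^{-cm})^K}{K!}.$$
For $s\le T/2$ and large $m$, (7) and (8) give $|w|\le2$, and $w\ge c$ on $\Sigma$. This proves (6). ∎

### A.3 The results for spectral models

*Proof of Theorem 2.* Let $X=\operatorname{span}\{b_k\}$ and $U=\operatorname{span}\{\phi_k\}$ in $L_2(\Omega)$.

(a) If $\dim X<N$, some $f\in W$ is orthogonal to $X$. Then $L(\tilde u_f;f)\ge\|f\|_{L_2(\Omega)}^2\ge c$.

(b) In this part all spatial norms are taken over $\Omega$. Admissibility gives $\operatorname{dist}(f,X)\le C\epsilon\|f\|$ for all $f\in U$. For small $\epsilon$, the orthogonal projection from $U$ to $X$ is therefore injective. It is onto because $\dim X\le N$. It follows that $\operatorname{dist}(y,U)\le C\epsilon\|y\|$ for all $y\in X$.

Fix $\psi_k\in C_c^\infty(\Omega)$ with $\langle\phi_j,\psi_k\rangle=\delta_{jk}$. Then $\Pi y=\sum_k\langle y,\psi_k\rangle\phi_k$ is a bounded projection onto $U$, so for small $\epsilon$
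$$\|y-\Pi y\|\le C\epsilon\|\Pi y\|,\qquad y\in X.\tag{10}$$
Put $z_k(t)=\langle\tilde u_f(t),\psi_k\rangle$, and let $r$ be the residual of $\tilde u_f$. We have $z_k'=\langle\tilde u_f,\Delta\psi_k\rangle+\langle r,\psi_k\rangle$ and $\langle\Pi\tilde u_f,\Delta\psi_k\rangle=-\lambda_kz_k$. Thus
$$|z_k'+\lambda_kz_k|\le C\epsilon|z|+C\|r(t)\|,\qquad|z_k(0)-c_k|\le C\epsilon .$$
Gronwall's inequality gives $|z_k(t)-e^{-\lambda_kt}c_k|\le C\epsilon$. By (10), $\|\tilde u_f(t)-u_f(t)\|\le C\epsilon$ for all $t$. For the lower bound take $\tilde u_f=(1-c\epsilon)u_f$, with $c$ so small that the loss is at most $\epsilon^2/4$.

(c) The upper bound is trivial when $A$ is bounded. Otherwise put $K'=K+N\le2K$. Since $K'!\le C^KK!$, for large $A$ we have
$$\epsilon=e^{-AK}/K!\le e^{-AK'/4}/K'! .$$
Apply Theorem 3 to $(\tilde u_f-u_f)/(2B)$ with parameters $K'$ and $A/4$.

For the lower bound put $K'=K-N\ge K/(N+1)$. Since $K!\le C^KK'!$,
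$$\epsilon\ge e^{-AK}/K!\ge e^{-CAK'}/K'! .$$
Take $w$ from Theorem 4 with parameters $K'$ and $CA$, and set $\tilde u_f=u_f+w/2$.

It remains to realize the examples in (b) and (c) by networks. Both have loss at most $\epsilon^2/4$ and are bounded by $B-1/2$, so admissibility survives small perturbations. The coefficients of $f$ are linear functions of its values at $N$ suitable points, which gives the transformation block. The time factors are smooth in $(c_1,\dots,c_N,t)$. The spatial features are limits in $W^{2,p}$ of restrictions of smooth functions on the ambient space. By [8, Theorem 4.1], these smooth functions can be approximated in $C^2$ by $\tanh$ networks. Doing so leaves the width $K$ unchanged and perturbs the loss and the error arbitrarily little, uniformly over $W$. ∎

*Proof of Theorem 5.* Since $(K+N)!\le C^KK!$, it suffices to prove the estimate for $w$ of rank at most $K$ with $|w|\le1$ and $L(w;0)\le\epsilon^2$. We may assume that $d$ is small. The estimate is trivial if $K!\,\epsilon>e^{-K}$, so write $\epsilon=e^{-AK}/K!$ with $A\ge1$.

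Choose $\theta'<1$ with $\theta'(1-t/T)>\theta$. Lemma 7 with $S=AK/T$ and $\beta=\theta'S$ gives
$$\|w\|_{L_2(\Omega_d\times(0,t))}\le\big(CA^2e^{-\theta'(1-t/T)A}\big)^K\le\big(C'e^{-\theta A}\big)^K=C'^K(K!\,\epsilon)^\theta .$$

For sharpness, add to $u_f$ the function $w(x,\tau)=e^{\lambda(\tau-T)}R_\lambda h(x)$. It has rank one, is bounded by $1$ and solves the heat equation in $\Omega$. The resulting model is $\epsilon$-admissible with $\epsilon=Ce^{-\lambda T}$. Restrict the integral (4) to $[\lambda^{-1/2},2\lambda^{-1/2}]$ and use (5). For large $\lambda$ this gives $R_\lambda h\ge e^{-C\sqrt\lambda}$ on $\Omega$. Hence, as $\lambda\to\infty$,
$$\|w\|_{L_2(\Omega_d\times(0,t))}\ge e^{-\lambda(T-t)-C\sqrt\lambda}=\epsilon^{1-t/T+o(1)},$$
which rules out every $\theta>1-t/T$. ∎
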